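# Lower bounds for the proximal point method under growth conditions in nonreflexive dual Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Hilbert spaces, the proximal point method with bounded regularization parameters $\lambda_k$ converges linearly under quadratic growth and terminates finitely at sharp minima. We prove that both properties fail in every nonreflexive dual Banach space. This holds for the Bregman distance of the squared norm, and of any other coercive, weakly\* lower semicontinuous convex kernel which is bounded on bounded sets. The steps are exact and start at a minimizer of the kernel. For each $p>1$ we construct one convex function with growth of order $p$ on which, for all parameters below a prescribed bound, the error after $k$ steps has the exact order $(\sum_{j<k}1/\lambda_j)^{-1/(p-1)}$. This is the accuracy of a single Tikhonov step. For parameters bounded above and away from zero, we construct a sharp minimum at which convergence is only linear and the residuals stay away from zero, which answers a question of Iusem and Resmerita. As a consequence, the existence of a kernel with finite termination characterizes reflexivity among dual spaces (for weakly\* lower semicontinuous kernels), and separability of the dual among separable spaces.

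**Key words:** Proximal point method, Bregman distance, growth condition, finite termination, nonreflexive Banach space.

**AMS Subject classification:** 90C48; 49J53; 46B10.

## 1 Introduction

In this work we determine how fast the proximal point method converges under growth conditions when the underlying Banach space $X$ is a nonreflexive dual space. Given a convex objective $f$, a convex kernel $h$ and regularization parameters $\lambda_k>0$, the method generates pairs $(x_k,\xi_k)\in X\times X^*$ such that

$$\xi_{k+1}\in\partial h(x_{k+1}),\qquad \lambda_k(\xi_k-\xi_{k+1})\in\partial f(x_{k+1}).\tag{1}$$

We say that $f$ has growth of order $p\ge1$ at $z$ if $f(z)$ is finite and, for some $\alpha>0$,

$$f(x)\ge f(z)+\alpha\|x-z\|^p\qquad\forall x\in X.\tag{2}$$

We treat separately the case $p>1$ and the case $p=1$, in which $z$ is called a sharp minimum.

For Hilbert spaces, $h=\frac12\|\cdot\|^2$ and bounded $\{\lambda_k\}$, Rockafellar [19] proved linear convergence when $p=2$ and finite termination when $p=1$. These results were extended by Luque [14] and Ferris [8], and Matsushita and Xu [15] gave a sufficient condition for finite termination in Banach spaces. Such results are a major reason for iterating a regularized problem instead of solving it once with a small parameter; see [10], [20] for this effect in inverse problems.

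Iusem and Resmerita [11], building on the Bregman iteration of [16], introduced an inexact form of (1) with $h=\frac12\|\cdot\|^2$ in nonreflexive duals of separable spaces, such as $\ell_1$, $\ell_\infty$, $L^\infty(\Omega)$ and $BV(\Omega)$. They showed that most of the qualitative theory for convex minimization survives there. For monotone operators they assumed that $\lambda_k\to0$, and they asked whether

$$\lim_{k\to\infty}\|\xi_k-\xi_{k+1}\|=0\tag{3}$$

holds for merely bounded parameters (see (38) in [11]).

We show that neither of Rockafellar's two results can be added to that theory, in any nonreflexive dual space. Changing the dual norm does not help, and neither does passing to another coercive, weakly\* lower semicontinuous kernel which is bounded on bounded sets. Put

$$\sigma_k=\sum_{j=0}^{k-1}\frac1{\lambda_j},\qquad\sigma_0=0.$$

For every such space and kernel, and for exact iterations started at a minimizer of $h$, we prove the following.

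- Let $p>1$ and $\bar\lambda>0$. There is one continuous convex $f$ satisfying (2) such that, for all parameters in $(0,\bar\lambda]$ and all $k\ge1$, the error $\|x_k-z\|$ lies between two constant multiples of $\sigma_k^{-1/(p-1)}$. For quadratic growth and constant parameters, the error is thus of order $1/k$.
- Let $\{\lambda_k\}$ be bounded above and away from zero. There are $z\in X$ and an equivalent dual norm $N$ such that, for $f=N(\cdot-z)$, convergence is no faster than linear and $\inf_k\|\xi_k-\xi_{k+1}\|>0$. In particular, (3) fails.

Exact iterations are admissible in the algorithms of [11] for every choice of the error tolerances, so these lower bounds limit any guarantee for those algorithms. The same bounds hold in every non-Asplund space, without the weak\* requirements.

Slow convergence of Bregman methods is known in particular situations. Azizian, Iutzeler, Malick and Mertikopoulos [1] showed that, in finite dimension, kernels like the entropy turn linear convergence into sublinear convergence, and finite termination into linear convergence, at solutions on the boundary of their domain. Sharp sublinear rates are also known for optimization over measures [6] and for the obstacle problem [13], and rates for $\ell_1$ regularization with nonsparse solutions are studied in [3]. Here the kernel is Lipschitz on bounded sets, and the obstruction comes from the space alone. It cannot be detected in finite-dimensional subspaces, because both of Rockafellar's results hold in $c_0$, which contains almost isometric copies of all finite-dimensional spaces.

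We construct the solution $z$ by the inductive device used in the proofs of James' theorem [12], [18] (see also [4]). Related arguments show that a space with a strongly subdifferentiable norm is Asplund, and is reflexive if the norm is a dual one; see [9]. Those results provide points where the duality mapping is not upper semicontinuous. Our task is to force every proximal sequence to meet such a discontinuity at all scales.

Section 2 contains the definitions, the basic inequalities and the construction of $z$. Sections 3 and 4 deal with $p>1$ and $p=1$ respectively. Section 5 derives the characterizations of reflexive spaces and of spaces with separable dual.

## 2 Preliminaries

Let $X$ be a real Banach space. For a proper convex function $g$ with conjugate $g^*$ and for $\varepsilon\ge0$, we write

$$\partial_\varepsilon g(x)=\{\xi\in X^*: g(x)+g^*(\xi)-\langle\xi,x\rangle\le\varepsilon\}.$$

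Thus $\xi\in\partial_\varepsilon g(x)$ means that $g(y)\ge g(x)+\langle\xi,y-x\rangle-\varepsilon$ for all $y$. The graph of an operator $U$ is denoted by $G(U)$.

A *kernel* is a convex function $h:X\to\mathbb R$ with the following two properties:

K1) $h$ is bounded on bounded sets.

K2) $h(0)=0=\min h$, and $h(x)\to\infty$ as $\|x\|\to\infty$.

By K1, $h$ is Lipschitz and $\partial h$ is bounded on bounded sets. Every equivalent norm is a kernel, and so is half of its square.

Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. A *proximal sequence* is any sequence obtained as follows.

**Initialization.** Take $(x_0,\xi_0)=(0,0)$.

**Iterative step.** Given $(x_k,\xi_k)$, take a pair $(x_{k+1},\xi_{k+1})$ satisfying (1).

By the sum rule, the points $x_{k+1}$ which can occur are exactly the minimizers of

$$f_k(x)=f(x)+\lambda_k\big(h(x)-\langle\xi_k,x\rangle\big).\tag{4}$$

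They need not be unique. Given a minimizer $z$ of $f$, define

$$\beta_k=h(z)-h(x_k)-\langle\xi_k,z-x_k\rangle\ge0,\qquad d_k=\operatorname{dist}(\xi_k,\partial h(z)).$$

The following estimates are variants of standard ones (cf. [5], [11]).

**Proposition 2.1.** *Let $z$ be a minimizer of $f$ and $\{(x_k,\xi_k)\}$ a proximal sequence.*

*i) For all $y\in X$,*

$$h(z)-h(y)-\langle\xi_k,z-y\rangle\le\beta_k\le d_k\|x_k-z\|.\tag{5}$$

*ii) The number $A_k=h(z)-h(x_{k+1})-\langle\xi_k,z-x_{k+1}\rangle$ satisfies*

$$\beta_{k+1}+\frac{f(x_{k+1})-f(z)}{\lambda_k}\le A_k\le\min\{\beta_k,\ d_k\|x_{k+1}-z\|\}.\tag{6}$$

*iii) The sequence $\{f(x_k)\}$ is nonincreasing. If (2) holds, then $d=\sup_kd_k$ is finite. If moreover $f(0)<\infty$, then $d$ has a bound independent of $\{\lambda_k\}$ and of the proximal sequence.*

**Proof:** i) The first inequality is the subgradient inequality for $\xi_k\in\partial h(x_k)$. For $\zeta\in\partial h(z)$ we have $h(z)-h(y)\le\langle\zeta,z-y\rangle$, so the left side of (5) is at most $d_k\|y-z\|$. The choice $y=x_k$ gives the second inequality.

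ii) The choice $y=x_{k+1}$ in the preceding argument gives both upper bounds. Also, $A_k=\beta_{k+1}+\langle\xi_k-\xi_{k+1},x_{k+1}-z\rangle$, so the lower bound follows from (1).

iii) By (1) and the monotonicity of $\partial h$,

$$f(x_k)\ge f(x_{k+1})+\lambda_k\langle\xi_k-\xi_{k+1},x_k-x_{k+1}\rangle\ge f(x_{k+1}).$$

Under (2) we get $\alpha\|x_k-z\|^p\le f(x_1)-f(z)\le f(0)-f(z)$ for $k\ge1$, with $f(x_1)$ finite. It remains to recall that $\partial h$ is bounded on bounded sets. □

We will pass from approximate subgradients to exact ones by means of the Brøndsted–Rockafellar theorem.

**Proposition 2.2.** *Let $g$ be a proper, convex and lower semicontinuous function on a Banach space, $\varepsilon>0$ and $w\in\partial_\varepsilon g(y)$. Then there exists $(x,\xi)\in G(\partial g)$ with $\|x-y\|\le\sqrt\varepsilon$ and $\|\xi-w\|\le\sqrt\varepsilon$.*

**Proof:** See [2]. □

Our lower bounds use one assumption on the space and the kernel:

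H) There exist a closed subspace $E\subset X$ and a subspace $W\subset X^*$ such that $W\cap\partial_\varepsilon h(x)\ne\emptyset$ for all $x\in E$ and $\varepsilon>0$, while $\{w|_E:w\in W\}$ is not norm dense in $E^*$.

Recall that $X$ is an Asplund space if and only if all its separable subspaces have separable duals (see [17]).

**Proposition 2.3.** *Assumption H holds in each of the following cases.*

*i) $X=Y^*$ is the nonreflexive dual of a Banach space $Y$, and the kernel $h$ is weakly\* lower semicontinuous.*

*ii) $X$ is not an Asplund space, and $h$ is any kernel.*

**Proof:** i) Take $E=X$ and $W=Y$, which is a proper closed subspace of $X^*=Y^{**}$. Weak\* lower semicontinuity gives $h(x)=\sup_{w\in Y}\{\langle w,x\rangle-h^*(w)\}$, so $Y$ meets every $\partial_\varepsilon h(x)$ with $\varepsilon>0$.

ii) Let $E$ be a separable closed subspace with nonseparable dual. Take a dense sequence $\{y_n\}$ in $E$ and $w_n\in\partial h(y_n)$, and let $W$ be the span of the $w_n$. Since $W$ is separable, its restrictions are not dense in $E^*$. Given $x\in E$ and $\varepsilon>0$, K1 implies that $w_n\in\partial_\varepsilon h(x)$ when $y_n$ is close enough to $x$. □

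We call case (i), with $E=X$ and $W=Y$, the *dual case*. The spaces $\ell_1$, $\ell_\infty$, $L^\infty(\Omega)$ and $BV(\Omega)$, for nonempty open $\Omega\subset\mathbb R^n$, contain copies of $\ell_1$ and so also fall under case (ii).

From now on we fix constants $R$, $\nu$ and $M$ such that

$$R>0,\qquad 0<\nu<\inf_{\|x\|=R}h(x),\qquad M=\sup\{\|\xi\|:\xi\in\partial h(x),\ \|x\|\le R+1\}.\tag{7}$$

This is possible by K1 and K2. Note that $h$ is $M$-Lipschitz on the ball of radius $R+1$. For $h=\frac12\|\cdot\|^2$ we may take $R=1$ and any $\nu\in(0,1/2)$.

The next result adapts the James–Pryce construction to a kernel. We interlace it with a choice of approximate subgradients which vanish on all directions chosen later.

**Proposition 2.4.** *Assume H. Let $1=s_0>s_1>\cdots$ tend to $0$, put $t_n=s_n-s_{n+1}$, and let $\delta_n>0$. Then there exist $v_n\in E$ with $\|v_n\|\le R$ such that the points*

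$$z_n=\sum_{i<n}t_iv_i,\qquad z=\sum_{i=0}^\infty t_iv_i$$

*have the following properties.*

*i) $h(z)-h(z_n)\ge\nu s_n$ for all $n$.*

*ii) The quotients $(h(z)-h(z_n))/s_n$ converge to some finite $\mu\ge\nu$.*

*iii) $h(z_n+s_nv_n)\le h(z)+\delta_n$ for all $n$.*

*iv) If $x\in\operatorname{span}\{v_i:i<n\}$ and $\|x\|\le R$, then some $w\in W\cap\partial_{\delta_n}h(x)$ vanishes at every $v_i$ with $i\ge n$.*

**Proof:** By (7), there are $\theta\in(0,1)$ and $\gamma>0$ such that $h(v)\ge\nu+\gamma$ whenever $\theta R\le\|v\|\le R$. By H and Riesz's lemma, some $\zeta\in E^*$ of norm one has distance greater than $\theta$ from $\{w|_E:w\in W\}$. For a finite set $F\subset W$, put

$$C(F)=\{v\in E:\ \|v\|\le R,\ \ \langle\zeta,v\rangle\ge\theta R,\ \ \langle w,v\rangle=0\ \ \forall w\in F\}.$$

This set is closed and convex, and $h\ge\nu+\gamma$ on it. It is nonempty because, by the Hahn–Banach theorem, the norm of $\zeta$ on $E\cap\bigcap_{w\in F}\ker w$ equals the distance from $\zeta$ to the span of $\{w|_E:w\in F\}$.

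Suppose that $v_i$ and $F_i$ have been chosen for $i<n$. The open sets $\{x:h(x)+h^*(w)-\langle w,x\rangle<\delta_n\}$, $w\in W$, cover $E$. By compactness, there is a finite set $F_n\subset W$, containing the previous $F_i$, which meets $\partial_{\delta_n}h(x)$ for every $x$ as in (iv). Put

$$C_n=C(F_n),\qquad m_n=\inf_{v\in C_n}h(z_n+s_nv),\qquad\kappa_n=\min\{\delta_n,\ \gamma2^{-n-1}s_{n+1}\},$$

and choose $v_n\in C_n$ with $h(z_n+s_nv_n)\le m_n+\kappa_n$.

The sets $C_n$ decrease, which proves (iv). Moreover $(z-z_n)/s_n=\sum_{i\ge n}(t_i/s_n)v_i$ belongs to $C_n$. Hence $h(z)\ge m_n$, which proves (iii).

Let $\mu_n=(m_n-h(z_n))/s_n$, so that $\mu_0\ge\nu+\gamma$ and $\mu_n\le MR$. Convexity on the segment from $z_n$ to $z_n+s_nv_n$ gives

$$h(z_{n+1})-h(z_n)\le t_n\Big(\mu_n+\frac{\kappa_n}{s_n}\Big).\tag{8}$$

Since $z_{n+1}+s_{n+1}C_{n+1}\subset z_n+s_nC_n$, we have $m_{n+1}\ge m_n$. Together with (8), this yields

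$$s_{n+1}\mu_{n+1}\ge s_n\mu_n-t_n\mu_n-\kappa_n=s_{n+1}\mu_n-\kappa_n.$$

Thus the sequence $\{\mu_n-\gamma2^{-n}\}$ is nondecreasing and bounded, and its first term is at least $\nu$. It follows that $\mu_n\ge\nu$ and that $\mu_n$ converges to some $\mu\ge\nu$. Using $h(z)\ge m_n$ and summing (8), we obtain

$$\mu_n\le\frac{h(z)-h(z_n)}{s_n}\le\sup_{i\ge n}\big(\mu_i+\gamma2^{-i-1}\big),$$

which proves (i) and (ii). □

## 3 The proximal point method under growth of order $p>1$

We start with an upper bound, which is valid for every Banach space and every kernel.

**Proposition 3.1.** *Assume that (2) holds with $p>1$. Then every proximal sequence satisfies, for all $k\ge1$,*

$$\|x_k-z\|\le\Big(\frac{f(x_k)-f(z)}\alpha\Big)^{1/p}\le\Big(\frac{2^{p/(p-1)}\,d}{\alpha\,\sigma_k}\Big)^{1/(p-1)},\tag{9}$$

*where $d=\sup_kd_k$. If in addition $\{\lambda_k\}$ is bounded and $d_k\to0$, then $\|x_k-z\|=o(\sigma_k^{-1/(p-1)})$.*

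**Proof:** Let $e_k$ be the middle term in (9). The first inequality is (2), and $\{e_k\}$ is nonincreasing. Fix $n\ge1$ and let $m$ be the largest index with $\sigma_m\le\sigma_n/2$. Then $m<n$ and $\sigma_{m+1}>\sigma_n/2$.

We sum (6) for $k=m,\dots,n-1$, using its second upper bound for $k=m$ and its first one for $k>m$. The result is

$$\frac{\alpha\sigma_n}2\,e_n^p\le\alpha(\sigma_n-\sigma_m)e_n^p\le d_me_{m+1}.$$

In terms of $u_n=\sigma_n^{1/(p-1)}e_n$, this gives

$$u_n^p\le2^{p/(p-1)}\alpha^{-1}d_m\,u_{m+1}.\tag{10}$$

Since $m+1\le n$, taking maxima over $1\le n\le k$ yields $\max_{n\le k}u_n^{p-1}\le2^{p/(p-1)}d/\alpha$, which is (9). If $\{\lambda_k\}$ is bounded, then $\sigma_n\to\infty$ and hence $m\to\infty$ with $n$. So (10) and $d_m\to0$ imply that $u_n\to0$. □

We prove next that under H the order in (9) is attained at every iteration, by a function which does not depend on the choice of the parameters.

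**Theorem 3.2.** *Assume H, and let $p>1$ and $\bar\lambda>0$. There exist $z\in X$, $c>0$ and a continuous convex function $f:X\to\mathbb R$, with $f(z)=0$ and $f(x)\ge\|x-z\|^p$ for all $x$, having the following property. For every sequence $\{\lambda_k\}\subset(0,\bar\lambda]$ proximal sequences exist, and each of them satisfies*

$$\|x_k-z\|\ge c\,\sigma_k^{-1/(p-1)}\qquad\forall k\ge1.\tag{11}$$

*If $X$ is a dual space, then $f$ is weakly\* lower semicontinuous.*

**Proof:** Choose $q\in(0,1)$ so small that

$$(MR+1)\frac q{1-q}\le\frac\nu4.\tag{12}$$

Apply Proposition 2.4 with $s_n=q^n$ and $\delta_n=s_{n+1}$, so that $t_n=(1-q)q^n$.

*Step 1: the function.* Let $Q=\prod_{i\ge0}[-t_i,t_i]$, which is compact in the product topology. Put $C=p\,4^{p-1}R^p$ and $c_i=Cs_i^{p-1}$. For $a\in Q$ define

$$\Phi(a)=\sum_{i=0}^\infty a_iv_i,\qquad g(a)=\sum_{i=0}^\infty c_i(t_i-a_i).$$

Both maps are affine and continuous, $g\ge0$, and $K=\Phi(Q)$ is a norm compact subset of the ball of radius $R$. Set

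$$f(x)=\min_{a\in Q}\Big\{g(a)+3\bar\lambda M\|x-\Phi(a)\|+2^{p-1}\|x-\Phi(a)\|^p\Big\}.\tag{13}$$

The expression in braces is jointly convex. Thus $f$ is convex, and it is continuous because it is bounded on bounded sets. If $X$ is a dual space, that expression is jointly lower semicontinuous for the weak\* topology in $x$, and minimization over the compact set $Q$ preserves this property. The choice $a_i=t_i$ shows that $f(z)=0$.

To verify the growth condition, fix $a\in Q$ and let $S_n=\sum_{i\ge n}(t_i-a_i)\in[0,2s_n]$. By the mean value theorem,

$$S_n^p-S_{n+1}^p\le p(2s_n)^{p-1}(t_n-a_n).$$

Summing over $n$ and using $\|\Phi(a)-z\|\le RS_0$, we get $g(a)\ge2^{p-1}\|\Phi(a)-z\|^p$. Since

$$\|x-z\|^p\le2^{p-1}\|\Phi(a)-z\|^p+2^{p-1}\|x-\Phi(a)\|^p,$$

it follows that $f(x)\ge\|x-z\|^p$.

*Step 2: the iterates exist and lie in $K$.* Suppose that $\|\xi_k\|\le M$, as is the case for $k=0$. Let $x\in X$, and let $a$ attain the minimum in (13). Then

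$$f(x)\ge f(\Phi(a))+3\bar\lambda M\|x-\Phi(a)\|,\qquad h(x)\ge h(\Phi(a))-M\|x-\Phi(a)\|,$$

where the second inequality uses a subgradient of $h$ at $\Phi(a)$. Hence the function $f_k$ in (4) satisfies

$$f_k(x)\ge f_k(\Phi(a))+\bar\lambda M\|x-\Phi(a)\|.$$

As $K$ is compact, $f_k$ attains its minimum over $X$. Moreover, every minimizer $x_{k+1}$ has the form

$$x_{k+1}=\Phi(a),\qquad f(x_{k+1})=g(a),\qquad a\in Q.\tag{14}$$

In particular $\|x_{k+1}\|\le R$, so $\|\xi_{k+1}\|\le M$ and the argument continues by induction.

*Step 3: the dual iterates increase slowly along $v_i$.* We claim that every proximal sequence satisfies

$$\langle\xi_k,v_i\rangle\le\frac\nu4+c_i\sigma_k\qquad\forall i,k\ge0.\tag{15}$$

This is clear for $k=0$. Assume it for $k$, take $a$ as in (14), and fix $i$.

If $a_i>-t_i$, then we can decrease $a_i$ slightly within $Q$. Thus $f(x_{k+1}-rv_i)\le f(x_{k+1})+c_ir$ for small $r>0$. By (1), $\lambda_k\langle\xi_{k+1}-\xi_k,v_i\rangle\le c_i$, and (15) follows for $k+1$.

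If $a_i=-t_i$, put $x'=\sum_{j<i}a_jv_j$. By Proposition 2.4(iv), some $\delta_i$-subgradient of $h$ at $x'$ vanishes at $x_{k+1}-x'$. Therefore

$$-s_{i+1}\le h(x_{k+1})-h(x')\le\langle\xi_{k+1},x_{k+1}-x'\rangle\le-t_i\langle\xi_{k+1},v_i\rangle+MRs_{i+1}.$$

Since $s_{i+1}/t_i=q/(1-q)$, (12) gives $\langle\xi_{k+1},v_i\rangle\le\nu/4$. The claim is established.

*Step 4: the lower bound.* We have $d_k\le2M$, because $\|z\|\le R$. Apply (5) with $y=z_n$. By Proposition 2.4(i), (15) and the monotonicity of $\{c_i\}$,

$$2M\|x_k-z\|\ge h(z)-h(z_n)-\sum_{i\ge n}t_i\langle\xi_k,v_i\rangle\ge s_n\Big(\frac{3\nu}4-c_n\sigma_k\Big).$$

For $k\ge1$, put $r_k=(\nu/(4C\sigma_k))^{1/(p-1)}$, and let $n$ be the least index with $s_n\le r_k$. Then $c_n\sigma_k\le\nu/4$ and $s_n\ge\min\{1,qr_k\}$, so that

$$\|x_k-z\|\ge\frac\nu{4M}\min\{1,qr_k\}.$$

Since $\sigma_k\ge1/\bar\lambda$, this gives (11) with a constant independent of $\{\lambda_k\}$. □

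By Propositions 2.1(iii) and 3.1, the same function satisfies the reverse of (11), also with a constant independent of the parameters. Consequently $f(x_k)-f(z)$ has the exact order $\sigma_k^{-p/(p-1)}$. Choosing the parameters adaptively within $(0,\bar\lambda]$ does not change these orders.

Observe also that the Tikhonov approximations, i.e. the minimizers of $f+\lambda h$, are the first iterates of the method with $\lambda_0=\lambda$. For $\lambda\le\bar\lambda$ their error is therefore of order $\lambda^{1/(p-1)}$. On this function, $k$ proximal steps achieve, up to a constant factor, just the accuracy of one Tikhonov step with parameter $1/\sigma_k$.

## 4 The proximal point method for sharp minima

We begin again with an estimate valid for every Banach space and every kernel.

**Proposition 4.1.** *Assume that (2) holds with $p=1$, and consider a proximal sequence.*

*i) If $\lambda_kd_k<\alpha$ for some $k$, then $x_j=z$ for all $j>k$.*

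*ii) If $\lambda_kd_k\ge\alpha$, then*

$$\beta_{k+1}\le\Big(1-\frac\alpha{\lambda_kd_k}\Big)\beta_k,\qquad\|x_{k+1}-z\|\le\frac{\lambda_k}\alpha\beta_k.$$

*In particular, if $\{\lambda_k\}$ is bounded, then $\|x_k-z\|=O(q^k)$ for some $q<1$.*

**Proof:** By (2) and (6),

$$\beta_{k+1}+\frac\alpha{\lambda_k}\|x_{k+1}-z\|\le A_k\le\min\{\beta_k,\ d_k\|x_{k+1}-z\|\}.$$

In case (i) this forces $x_{k+1}=z$, and the later iterates equal $z$ because $\{f(x_j)\}$ is nonincreasing. In case (ii), the first estimate follows from $\|x_{k+1}-z\|\ge A_k/d_k$ and $A_k\le\beta_k$, and the second one from $\beta_{k+1}\ge0$. The last statement uses the boundedness of $\{d_k\}$. □

For the lower bound we need subgradients of $h$ which act on the vectors $v_i$ almost like the rows of a constant triangular matrix. We write $\chi_{in}=1$ if $i\le n$, and $\chi_{in}=0$ otherwise.

**Proposition 4.2.** *Assume H and let $q,\tau\in(0,1)$. Apply Proposition 2.4 with $s_n=q^n$ and $\delta_n=s_n^4$, and put $y_n=z_n+\tau t_nv_n$. Then there exist $(\hat x_n,\hat\xi_n)\in G(\partial h)$ such that $\|\hat x_n-y_n\|\le s_n^2$, $\|\hat\xi_n\|\le M$ and*

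$$\omega_m:=\sup_{i,n>m}\big|\langle\hat\xi_n,v_i\rangle-\mu\chi_{in}\big|\longrightarrow0\qquad(m\to\infty).\tag{16}$$

*In the dual case, one can take $\hat\xi_n\in Y$.*

**Proof:** By Proposition 2.4(iv), there is $w_n\in W\cap\partial_{\delta_{n+1}}h(y_n)$ which vanishes at $v_i$ for all $i>n$. Proposition 2.2 gives $(\hat x_n,\hat\xi_n)\in G(\partial h)$ with $\|\hat x_n-y_n\|\le s_n^2$ and $\|\hat\xi_n-w_n\|\le s_n^2$.

In the dual case, we apply Proposition 2.2 in $Y$ instead, to the function $h^*|_Y$. Its conjugate is $h$, so $y_n\in\partial_{\delta_{n+1}}(h^*|_Y)(w_n)$, and we get the same conclusion with $\hat\xi_n\in Y$.

In both cases $\|\hat x_n\|\le R+1$, so $\|\hat\xi_n\|\le M$. It remains to prove that $\langle w_n,v_i\rangle\to\mu$ as $i\to\infty$, uniformly in $n\ge i$.

Put $\ell_n=s_n-\tau t_n$ and $\bar z_n=z_n+s_nv_n$. We have the convex combinations

$$y_n=(1-\tau)z_n+\tau z_{n+1},\qquad z_{n+1}=\frac{s_{n+1}}{\ell_n}y_n+\Big(1-\frac{s_{n+1}}{\ell_n}\Big)\bar z_n.$$

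By Proposition 2.4(ii), the first one gives $h(z)-h(y_n)\ge\mu\ell_n-o(s_n)$. By Proposition 2.4(ii) and (iii), the second one gives $h(z)-h(y_n)\le\mu\ell_n+o(s_n)$. Hence

$$e_n:=\frac{|h(z)-h(y_n)-\mu\ell_n|}{s_n}\longrightarrow0.$$

Fix $n$, and for $i\le n$ define

$$b_i=\langle w_n,v_i\rangle-\mu,\qquad B_i=\frac{\langle w_n,y_n-z_i\rangle-\mu(s_i-\ell_n)}{s_i}.$$

Since $s_iB_i=\sum_{j=i}^{n-1}t_jb_j+\tau t_nb_n$, these numbers satisfy

$$B_i=(1-q)b_i+qB_{i+1}\quad(i<n),\qquad B_n=\tau(1-q)b_n.\tag{17}$$

The approximate subgradient inequality for $w_n$, tested at $z_i$, gives $\langle w_n,y_n-z_i\rangle\ge h(y_n)-h(z_i)-s_i^4$. Thus

$$B_i\ge\Big(\frac{h(z)-h(z_i)}{s_i}-\mu\Big)-e_n-s_i^3.\tag{18}$$

Testing it at $\bar z_i$ and using Proposition 2.4(iii), we obtain

$$s_i(b_i-B_i)+\mu\ell_n=\langle w_n,\bar z_i-y_n\rangle\le h(z)-h(y_n)+2s_i^4.$$

Therefore $b_i\le B_i+r_i$, where $r_i=e_nq^{n-i}+2s_i^3$. Substituting this in (17) yields $B_i\le B_{i+1}+r_i/q$ for $i<n$, and $B_n\le r_n/q$. Consequently

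$$B_i\le\frac1q\sum_{j=i}^nr_j\le\frac{e_n+2s_i^3}{q(1-q)}.\tag{19}$$

By (18) and (19), $B_i\to0$ as $i\to\infty$, uniformly in $n\ge i$. By (17), the same holds for $b_i$. □

We now present the lower bound for sharp minima. The constants $R$ and $\nu$ are those in (7).

**Theorem 4.3.** *Assume H. Let $0<\underline\lambda\le\lambda_k\le\bar\lambda$ for all $k$, and let*

$$0<q<\underline\lambda/\bar\lambda,\qquad0<\alpha<\underline\lambda(1-q)\nu/R.$$

*There exist $z\in X$ with $\|z\|\le R$, a constant $c>0$ and an equivalent norm $N\ge\alpha\|\cdot\|$ with the following property. For $f=N(\cdot-z)$ proximal sequences exist, and each of them satisfies*

$$\|x_k-z\|\ge c\,q^k,\qquad\|\xi_k-\xi_{k+1}\|\ge\frac\nu{2R}\qquad\forall k\ge0.\tag{20}$$

*In the dual case, $N$ is weakly\* lower semicontinuous.*

**Proof:** Choose $\tau\in(0,1)$ so small that

$$\underline\lambda(1-\tau)>\bar\lambda q,\qquad\underline\lambda(1-\tau)(1-q)\nu>\alpha R,\tag{21}$$

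and apply Proposition 4.2.

*Step 1: a candidate sequence.* For an integer $m$ to be fixed below, put $(x_0,\xi_0)=(0,0)$ and

$$(x_k,\xi_k)=(\hat x_{m+k},\hat\xi_{m+k}),\qquad\eta_k=\lambda_{k-1}(\xi_{k-1}-\xi_k)\qquad(k\ge1).$$

Then $\|\eta_k\|\le2\bar\lambda M$. By (16), and because $\xi_0=0$,

$$\big|\langle\xi_j,v_{m+i}\rangle-\mu\chi_{ij}\big|\le\omega_m\qquad(i\ge1,\ j\ge0).\tag{22}$$

For $k\ge1$, the vector $z-x_k$ lies within distance $s_{m+k}^2$ of

$$z-y_{m+k}=(1-\tau)t_{m+k}v_{m+k}+\sum_{i>k}t_{m+i}v_{m+i}.$$

The coefficients here are positive, with sum at most $s_{m+k}$. It follows that, for all $j,k\ge1$,

$$\frac{\|x_k-z\|}{s_{m+k}}\le R+s_m,\qquad\Big|\frac{\langle\eta_j,x_k-z\rangle}{s_{m+k}}-\pi_{jk}\Big|\le2\bar\lambda(\omega_m+Ms_m),$$

where

$$\pi_{jk}=\begin{cases}0,&j<k,\\ \lambda_{k-1}\,\mu(1-q)(1-\tau),&j=k,\\ \lambda_{j-1}\,\mu(1-q)q^{j-k},&j>k.\end{cases}$$

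By (21) and $\mu\ge\nu$,

$$\pi_{kk}\ge\underline\lambda\mu(1-q)(1-\tau)>\max\{\alpha R,\ \bar\lambda\mu(1-q)q\},$$

whereas $0\le\pi_{jk}\le\bar\lambda\mu(1-q)q$ for $j\ne k$. The gap in the strict inequality depends on neither $k$ nor $m$. We can therefore fix $m$ so large that $\omega_m\le\nu/4$ and

$$\langle\eta_k,x_k-z\rangle>\max\Big\{\alpha\|x_k-z\|,\ \sup_{j\ne k}|\langle\eta_j,x_k-z\rangle|\Big\}\qquad\forall k\ge1.\tag{23}$$

*Step 2: the function.* Define

$$N(u)=\max\Big\{\alpha\|u\|,\ \sup_{j\ge1}|\langle\eta_j,u\rangle|\Big\}.$$

This is an equivalent norm. In the dual case all $\eta_j$ belong to $Y$, so $N$ is weakly\* lower semicontinuous.

By (23) and the boundedness of $\{\eta_j\}$, the function $f=N(\cdot-z)$ coincides with $\langle\eta_k,\cdot-z\rangle$ on an open ball $U_k$ with center $x_k$ and some radius $\rho_k>0$. Hence $\eta_k\in\partial f(x)$ for all $x\in U_k$. In particular, $\{(x_k,\xi_k)\}$ is a proximal sequence.

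*Step 3: the dual iterates are unique.* Let $\{(x_k',\xi_k')\}$ be any proximal sequence, and suppose that $\xi_{k-1}'=\xi_{k-1}$. Then $\lambda_{k-1}(\xi_{k-1}-\xi_k')\in\partial f(x_k')$. Monotonicity of $\partial f$ gives $\langle\xi_k-\xi_k',x_k'-x\rangle\ge0$ for all $x\in U_k$. Thus

$$\rho_k\|\xi_k-\xi_k'\|\le\langle\xi_k-\xi_k',x_k'-x_k\rangle\le0,$$

where the last inequality is the monotonicity of $\partial h$. By induction, $\xi_k'=\xi_k$ for all $k$.

*Step 4: the estimates.* By (22), $\langle\xi_{k+1}-\xi_k,v_{m+k+1}\rangle\ge\mu-2\omega_m\ge\nu/2$, which gives the second inequality in (20). For the first one, apply (5) to the sequence $\{(x_k',\xi_k)\}$ with $y=z_{m+k+1}$. Since $d_k\le2M$, Proposition 2.4(i) and (22) yield

$$2M\|x_k'-z\|\ge h(z)-h(z_{m+k+1})-\sum_{i>k}t_{m+i}\langle\xi_k,v_{m+i}\rangle\ge\frac{3\nu}4\,q^{m+k+1}.$$

This completes the proof. □

To see the size of the constants, assume H with $h=\frac12\|\cdot\|^2$, and let $\lambda_k=\lambda>2\alpha$. Consider the supremum of $\limsup_k\|x_k-z\|^{1/k}$ over all proximal sequences for all sharp minima with constant $\alpha$ and $\|z\|\le1$. By Theorem 4.3 it is at least $1-2\alpha/\lambda$. By Proposition 4.1 it is at most $1-\alpha/(2\lambda)$, because $d_k\le\|x_k\|+\|z\|\to2\|z\|$.

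**Corollary 4.4.** *Assume H and let $\{\lambda_k\}$ be bounded. All proximal sequences for all functions with a sharp minimum terminate finitely if and only if $\inf_k\lambda_k=0$.*

**Proof:** If $\inf_k\lambda_k=0$, then Proposition 4.1(i) applies for some $k$, since $\{d_k\}$ is bounded. Otherwise Theorem 4.3 applies. □

Theorem 4.3 also settles the question about (3) in every nonreflexive space considered in [11]. Take $h=\frac12\|\cdot\|^2$, $\lambda_k=1$ and $T=\partial f$. Like every subdifferential of a proper, convex and lower semicontinuous function, $T$ is maximal monotone of class (NI), as required there, and it has the zero $z$. The proximal sequences are sequences of Algorithm B in [11] for any error tolerances, and they violate (3). In fact $\operatorname{dist}(0,T(x_k))\ge\alpha$ for all $k$, by (2) and $x_k\ne z$, so the failure is not caused by a poor choice of subgradients. The points $x_k$ in this example do converge to $z$.

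## 5 Spaces which admit faster convergence

The preceding results identify, within two classes of spaces, those in which a better kernel exists. In the statement below, properties (F) and (S) refer to all proper, convex and lower semicontinuous $f$, all bounded sequences $\{\lambda_k\}$ and all the corresponding proximal sequences.

**Theorem 5.1.** *Fix $p>1$ and consider the following properties of a kernel.*

*(F) If $z$ is a sharp minimum of $f$, then $x_k=z$ for large $k$.*

*(S) If $f$ has growth of order $p$ at $z$, then $\|x_k-z\|=o(\sigma_k^{-1/(p-1)})$.*

*For each of these two properties the following statements hold.*

*i) A dual Banach space admits a weakly\* lower semicontinuous kernel with the property if and only if it is reflexive.*

*ii) A separable Banach space admits a kernel with the property if and only if its dual is separable.*

**Proof:** Necessity follows from Proposition 2.3 and Theorems 3.2 and 4.3.

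Conversely, a space which is reflexive or has a separable dual admits an equivalent norm $|\cdot|$ which is Fréchet differentiable away from the origin (see [7], Chapters II and VII). The kernel $h=\frac12|\cdot|^2$ is then Fréchet differentiable, and being convex it has a norm-to-norm continuous derivative (see [17]). In the reflexive case it is also weakly\* lower semicontinuous. By Propositions 3.1 and 4.1 we have $x_k\to z$, and therefore $d_k\to0$. Now (S) follows from Proposition 3.1, and (F) from Proposition 4.1(i). □

We remark that nonreflexivity alone does not produce our lower bounds. Take $X=c_0$ and $h=\frac12\|\cdot\|_\infty^2$. Near any $z\ne0$, the norm is the maximum of finitely many functionals which attain their norm at $z$. Hence $d_k\le\|x_k-z\|$ once $x_k$ is close to $z$, and this inequality is obvious when $z=0$. For bounded parameters, Proposition 4.1 gives finite termination of every proximal sequence at a sharp minimum. Under quadratic growth, (5) and (6) give $(1+\alpha/\lambda_k)\beta_{k+1}\le\beta_k$ for large $k$, and $\alpha\|x_{k+1}-z\|^2\le\lambda_k\beta_k$. Thus convergence is linear.

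For $h=\frac12\|\cdot\|^2$, the origin can be replaced by another prescribed starting pair $(x_0,\xi_0)\in G(\partial h)$. It suffices to apply the results to the kernel $h(x_0+\cdot)-h(x_0)-\langle\xi_0,\cdot\rangle$ and translate back. This kernel satisfies H if $X$ is not Asplund, or if $X=Y^*$ is nonreflexive and $\xi_0\in Y$.

Two questions remain open. We have located the worst linear ratio for sharp minima only between $1-2\alpha/\lambda$ and $1-\alpha/(2\lambda)$, and we do not know whether its value depends on the space. Also, our lower bounds are proved for exact sequences, which suffices for worst-case statements about the inexact method. We do not know whether they can be made to hold for every inexact sequence with sufficiently small errors.
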